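\documentclass{svmult}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\us}{\underline{s}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eoproof}{\hfill$\square$}
\newcommand{\Step}[1]{\smallskip\noindent\textit{\underline{Step #1}.}}
\newcommand{\Part}[1]{\medskip\noindent\textbf{Part #1:}}

\begin{document}

\title*{Real-Time Sequential Convex Programming with State Constraints of Any Order: Mesh-Independent Estimates for Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mesh-Independent Real-Time Sequential Convex Programming}
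\institute{}
\maketitle

\begin{abstract}
We study real-time sequential convex programming when the sampling time equals the discretization step and both tend to zero. The plant is control-affine, the cost is quadratic, and the convex state constraints may have any order. The method uses a shift, a constraint back-off and one penalized slack variable. We prove a local contraction estimate whose constants do not depend on the mesh. It holds near an isolated compact set of stationary trajectories which end strictly inside the state constraints and satisfy a second-order condition for all multipliers up to a given mass. Strong regularity, Slater's condition, Lipschitz continuity of the solution and finiteness of the number of junctions are not assumed. With a stabilizing terminal cost and a good initial guess, one convex subproblem per sample gives exponential stability and, without disturbances, first-order tracking in mean square. If moreover the penalty weight exceeds a stated multiplier bound, the undisturbed plant satisfies the state constraints exactly, also between samples.
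\end{abstract}

\section{Introduction and motivation}\label{se:intro}

Let a plant $\dot y=f(y,u)=f_0(y)+B(y)u$ be subject to $u\in U$ and $c(y)\le 0$. Model predictive control (MPC) obtains its input from the parametric problem
\begin{equation}\tag*{$\textrm{P}(\xi,s)$}
\left\{\begin{array}{cl}
\displaystyle\min_{x=(y,u)} & \displaystyle\tfrac12\norm{x}^2:=\int_0^T\ell(y,u)\,dt+\tfrac12y(T)^TPy(T)\\[1ex]
\textrm{s.t.} & \dot y=f(y,u),\quad y(0)=\xi,\quad u(t)\in U,\quad c(y(t))+\sigma t\le s,
\end{array}\right.
\end{equation}
where $\xi$ is the measured state, $\sigma>0$ is a back-off rate and $s\ge0$ is a slack. Throughout, $f_0$ and $B$ are of class $C^3$, $f_0(0)=0$, and $U\ni0$ is compact and convex. The stage cost is $\ell=\frac12(y^TQy+u^TRu)$, and $Q,R,P$ are positive definite. The function $c=\max_ic_i$ is the maximum of finitely many convex $C^1$ functions, and $c(0)+\sigma T<0$.

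Tran Dinh, Savorgnan and Diehl \cite{TSD11} introduced real-time sequential convex programming (RTSCP). At each sample it linearizes the dynamics, keeps the convex part of the problem and solves a single convex program. They proved a contraction estimate under strong regularity and a bound on the neglected Hessian; see also \cite{TSD12}. In their example the positions of a hovercraft are constrained, and the Euler step $\Delta$ of the model is the sampling time.

Such an estimate needs small parameter increments, so one would like to take $\Delta$ small. With state constraints this reasoning is circular, because the constants depend on $\Delta$. Take a chain of $n$ integrators with a bound on the position, which is a constraint of order $n$, and use Euler's method. If the bound is active at one of the nodes $0,\dots,n-1$, the multipliers are not unique and strong regularity fails. If it stays active at node $n$, a change $\varepsilon$ of the initial position changes the first control by $-\varepsilon\Delta^{-n}$. These situations arise when the closed loop runs along the constraint.

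The closed-loop theory of real-time iterations has the same limitation. The results of \cite{DBS05,DFA05} do not treat active inequalities. Those of \cite{LNK20} require strong regularity and sufficiently many iterations per sample. The closest result, due to Zanelli, Tran-Dinh and Diehl \cite{ZTD21}, proves stability with one iteration and fast sampling, but assumes fixed contraction and Lipschitz constants. Suboptimal MPC \cite{SMR99} avoids regularity by requiring iterates that are feasible for the nonlinear problem, which RTSCP does not produce. In function space, mesh independence is known for control constraints \cite{DHV00}. Convergence or stability results are known for state constraints of first order \cite{AM95,DH98} and second order \cite{He09}, under regularity conditions on the active constraints. From order three on, contact times can accumulate \cite{Ro80}.

\vskip0.1cm
\noindent\textbf{Contribution.}
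We place the structural assumptions on the continuous problem and obtain constants that are valid on all fine meshes.
\begin{enumerate}
\item Theorem \ref{th:contract} is a contraction estimate near an isolated compact set of stationary trajectories. It assumes state constraints that are inactive at time $T$, and a second-order condition for all multipliers of mass at most the penalty weight $\mu$. Multipliers need not be unique, and inputs may saturate while state constraints are active.
\item Theorem \ref{th:stable} adds a stabilizing terminal condition and concerns the continuous plant. From a good initial guess, the closed loop is exponentially stable and robust to small disturbances. Without disturbances, and with an initial residual $O(\sqrt\Delta)$, the tracking error is $O(\Delta)$ in $L^2(0,\infty)$.
\item Theorem \ref{th:hard} gives two conditions on $\mu$ under which the slack stays zero in the undisturbed loop. The subproblems with hard constraints then remain feasible, and the plant satisfies $c(y(t))\le0$ between samples as well.
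\end{enumerate}

The proof compares two successive subproblems and never estimates the variation of the exact solution. The main observation is that the back-off contributes to this comparison a telescoping term, namely $\sigma\Delta$ times the increment of the multiplier mass. One inequality therefore controls the steps and the multipliers together, and it takes the place of a constraint qualification.

Several ingredients are known. Successive steps are compared through the principle of optimality in \cite{DBS05}, and the value is combined with the optimizer error in \cite{ZTD21}. Growing back-offs are used in \cite{LAC02}, a slack shared by the whole horizon in \cite{ZM95}, and terminal costs without terminal constraints in \cite{LASC06}.

Section \ref{se:method} states the method and Section \ref{se:estimate} proves the contraction estimate. Section \ref{se:loop} treats the closed loop. Section \ref{se:example} verifies the assumptions for a class of plants.

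\section{The shifted RTSCP method}\label{se:method}

Let $\Delta=T/N$ and $t_j=j\Delta$. The integrator is $y\mapsto y+\Delta f_\Delta(y,u)$, where $f_\Delta(0,0)=0$ and $\norm{f_\Delta-f}_{C^2}=O(\Delta)$ on bounded sets. The Euler and explicit midpoint rules qualify.

We identify $x=(y_0,\dots,y_N,u_0,\dots,u_{N-1})$ with a pair of step functions, with $y(T)=y_N$. The state and control parts of a direction $v$ are $v^y$ and $v^u$. Besides $\norm{\cdot}$ and its inner product, we use
\[
\norm{v}_*:=\sup_t|v^y(t)|+\norm{v^u}_{L^2},\qquad \cR(v,\tilde v):=\int_0^T(v^u)^TR\,\tilde v^u\,dt .
\]
For any bilinear form we abbreviate as in $\cR(v):=\cR(v,v)$. The dynamics read $g(x)+M\xi=0$, where row $0$ is $\xi-y_0$ and row $j+1$ is $y_j+\Delta f_\Delta(y_j,u_j)-y_{j+1}$. The sum of the norms of the rows is denoted by $|\cdot|_1$.

Fix $\mu>0$ and $\rho\ge0$. For $\us\ge0$ put
\[
V(x,s):=\tfrac12\norm{x}^2+\mu s,\qquad
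\Omega(\us):=\{(x,s): u_j\in U,\ c(y_j)+\sigma t_j\le s\ \ \forall j,\ s\ge\us\}.
\]
The discretized problem $\textrm{P}_\Delta(\xi,\us)$ minimizes $V$ over $\Omega(\us)$ subject to $g(x)+M\xi=0$. Its convex approximation at a point $\hat x$ with controls in $U$ is
\begin{equation}\tag*{$\textrm{P}_{\textrm{cvx}}(\hat x;\xi,\us)$}
\left\{\begin{array}{cl}
\displaystyle\min_{x,s} & V(x,s)+\frac\rho2\cR(x-\hat x)\\
\textrm{s.t.} & g(\hat x)+g'(\hat x)(x-\hat x)+M\xi=0,\quad (x,s)\in\Omega(\us).
\end{array}\right.
\end{equation}
It always has exactly one solution. Define
\[
h(y):=\min_{u\in U}\{\ell(y,u)+y^TPf(y,u)\},
\]
and let $\pi(y)$ be the minimizer. Thus $\pi(y)=\Pi(-R^{-1}B(y)^TPy)$, where $\Pi$ is the projection onto $U$ in the norm of $R$. By Danskin's theorem, $\nabla h(y)=Qy+f_y^TPy+Pf$, evaluated at $(y,\pi(y))$. Both $\pi(y)$ and $\nabla h(y)$ are $O(|y|)$ on bounded sets. The shift of $x$ is
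\[
Sx:=\big(y_1,\dots,y_N,\ y_N+\Delta f_\Delta(y_N,\pi(y_N)),\ u_1,\dots,u_{N-1},\ \pi(y_N)\big).
\]

\begin{itemize}
\item[]{\bf Initialization.} Measure $\xi_0$, choose $\hat x^0$ with controls in $U$, and set $\us_0:=0$, $k:=0$.
\item[]{\bf Iteration.}
\begin{enumerate}
\item Compute the solution $(x^k,s_k)$ of $\textrm{P}_{\textrm{cvx}}(\hat x^k;\xi_k,\us_k)$.
\item Apply $u_0^k$ for a time $\Delta$ and measure $\xi_{k+1}$.
\item Set $\hat x^{k+1}:=Sx^k$ and $\us_{k+1}:=(s_k-\sigma\Delta)_+$. Increase $k$ and repeat.
\end{enumerate}
\end{itemize}
We write $w_k:=\xi_{k+1}-y_1^k$ for the prediction error and $V_k:=V(x^k,s_k)$.

\begin{remark}
The \emph{unshifted} iteration takes $\hat x^{k+1}:=x^k$ and keeps $\us\ge0$ constant. For it we put $w_k:=\xi_{k+1}-\xi_k$. With $\rho=0$ it is the method of \cite{TSD11} applied to $\textrm{P}_\Delta$.
\end{remark}

\begin{remark}
While $s_k=0$, the point $x^k$ also solves the subproblem with the hard constraints $c(y_j)+\sigma t_j\le0$. The total back-off $\sigma T$ may be chosen small, but the admissible sampling times depend on it.
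\end{remark}

\section{Mesh-independent contraction estimate}\label{se:estimate}

Let $s\ge0$, and let $x=(y,u)$ be feasible for $\textrm{P}(y(0),s)$. We call $(x,s)$ \emph{stationary} if there are nonnegative measures $\eta_i$ on $[0,T]$, of total mass at most $\mu$, such that $\eta_i$ is supported where $c_i(y(t))+\sigma t=s$ and, for almost every $t$,
\begin{equation}\label{eq:pmp}
p(t)=Py(T)+\int_t^T(Qy+f_y^Tp)\,dt'+\nu((t,T]),\qquad u(t)=\Pi\big(-R^{-1}B(y(t))^Tp(t)\big).
\end{equation}
Here $\nu:=\sum_i\nabla c_i(y)\eta_i$. We call $\eta$ a multiplier and $p$ a costate of $(x,s)$. Fix $\bar V>0$, and let $\cS$ be the set of stationary pairs with $V\le\bar V$. Distances between pairs are measured by $\norm{x}_*+|s|$.

For $v\in L^2$ let $\tilde v=(z,v)$, where $\dot z=f_y(y,u)z+B(y)v$ and $z(0)=0$. The reduced Hessian of the Lagrangian is the sum of
\[
\cH(v):=\norm{\tilde v}^2\qquad\text{and}\qquad\cE_p(v):=\int_0^Tp^Tf''(y,u)[\tilde v,\tilde v]\,dt .
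\]
The subproblem retains $\cH$ and neglects $\cE_p$. Note that $\cR\le\cH$. Our assumptions concern a set $\cK\subseteq\cS$.

\begin{itemize}
\item[]{\bf (A1)} $\cK$ is nonempty and compact, and $\dist(\cK,\cS\setminus\cK)\ge3\delta_0$ for some $\delta_0\in(0,1]$.
\item[]{\bf (A2)} $c(y(T))+\sigma T<0$ for all $(x,s)\in\cK$.
\item[]{\bf (A3)} One of the following holds, with fixed constants, for all points of $\cK$ and all costates $p,p'$ of the same point:
\begin{itemize}
\item[(a)] $\rho=0$, $|\cE_p|\le\kappa\cH$ and $|\cE_p-\cE_{p'}|\le2\kappa'\cH$, where $\kappa>0$ and $\alpha:=1-\kappa-\kappa'>0$;
\item[(b)] $\cH+\cE_p\ge2\alpha\cH$ with $\alpha>0$, and $\rho\ge L+2L^2/\alpha$, where $L>0$ satisfies $|\cE_p|\le L\cR$.
\end{itemize}
\end{itemize}

Assumption (A1) selects the solutions to be tracked, and $\cK=\cS$ is allowed. Assumption (A3a) corresponds to the weak nonlinearity condition of \cite{TSD11}. It holds whenever $|\cE_p|\le\kappa\cH$ with $\kappa<1/2$. For unique costates it becomes $\kappa<1$, the threshold known for smooth problems \cite{MBD21}. Assumption (A3b) requires no smallness, because costates are bounded and so $L$ always exists. It is a coercivity condition of the type used in \cite{DH98}. Both alternatives are imposed on all directions $v$, not only on critical ones.

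For a solution $(x,s)$ of a subproblem, define the step, the defect and the residual by
\[
d:=x-\hat x,\qquad r:=|g(\hat x)+M\xi|_1,\qquad e:=\norm{d}_*+r .
\]
Eliminating the states and the slack leaves a finite convex function on $U^N$, so multipliers always exist. More precisely, there are $p=(p_0,\dots,p_N)$ and $\eta_{ij}\ge0$, with $\eta_{ij}=0$ unless $c_i(y_j)+\sigma t_j=s$, such that $\nu_j:=\sum_i\eta_{ij}\nabla c_i(y_j)$ and $m:=\sum_{i,j}\eta_{ij}$ satisfy
\begin{gather}
\ip{x,v}+\rho\cR(d,v)+p\cdot g'(\hat x)v+\nu\cdot v^y\ge0\quad\text{whenever all }u_j+v_j^u\in U,\label{eq:vi}\\
m\le\mu,\qquad(\mu-m)(s-\us)=0.\label{eq:comp}
\end{gather}
We fix any such multipliers at each iteration and put
\begin{equation}\label{eq:theta}
\Theta_k:=\mu\sigma\Delta-(\mu-m_k)(\sigma\Delta-s_k)_+ .
\end{equation}
Then $0\le\Theta_k\le\min\{\mu\sigma\Delta,\ \mu s_k+\sigma\Delta m_k\}$, and $\Theta_k=\sigma\Delta m_k$ if $s_k=0$.

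From now on $C$ denotes constants independent of $N$ and $k$. Condition \eqref{eq:vi} means $p_N=Py_N+\nu_N$ and
\begin{equation}\label{eq:adj}
\begin{aligned}
p_j&=p_{j+1}+\Delta\big(Qy_j+\partial_yf_\Delta(\hat y_j,\hat u_j)^Tp_{j+1}\big)+\nu_j,\\
u_j&=\Pi\big(-R^{-1}\partial_uf_\Delta(\hat y_j,\hat u_j)^Tp_{j+1}-\rho d_j^u\big).
\end{aligned}
\end{equation}
If $m>0$, then $c(y_j)\ge-\sigma T>c(0)$ for some $j$, so $\norm{x}_*\ge1/C$. For bounded $\hat x$ and $\xi$, Gronwall's inequality therefore gives
\begin{equation}\label{eq:basic}
\norm{x}_*\le C,\qquad m\le C\norm{x}_*^2,\qquad\max_j|p_j|\le C\norm{x}_*,\qquad e^2\le C(\cR(d)+r^2).
\end{equation}

\begin{lemma}\label{le:limit}
Take a bounded sequence of subproblem solutions $(x,s)$ with $\Delta\to0$ and $e\to0$. Along a subsequence, $(x,s)$ converges to a stationary pair and $p$ converges in $L^2$ to one of its costates.
\end{lemma}

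\begin{proof}
Since $|y_{j+1}-y_j|\le C\Delta$, we may assume that the states converge uniformly to a Lipschitz function. We may also assume that $s$ converges and that the measures $\sum_j\eta_{ij}\delta_{t_j}$ converge weakly$^*$. By \eqref{eq:adj}, the costates have uniformly bounded variation. Helly's theorem gives a subsequence converging almost everywhere, hence in $L^2$. The second line of \eqref{eq:adj} and $\norm{d^u}_{L^2}\to0$ now show that the controls converge in $L^2$. The dynamics, the constraints, the mass bound and the identities $\int(s-c_i(y)-\sigma t)\,d\eta_i=0$ pass to the limit. So does the summed first line of \eqref{eq:adj}, at almost every $t$. This gives \eqref{eq:pmp}.
\eoproof
\end{proof}

Together with (A1), the lemma has the following consequence for subproblem solutions:
\begin{equation}\label{eq:trap}
V\le\bar V,\quad\dist((x,s),\cK)\le2\delta_0,\quad e+\Delta\to0\qquad\Longrightarrow\qquad\dist((x,s),\cK)\to0 .
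\end{equation}

\begin{theorem}[Mesh-Independent Contraction]\label{th:contract}
Under {\bf(A1)}--{\bf(A3)} there are $\delta>0$, $\omega\in(0,1)$ and $C$, all independent of $N$, with the following property. Let $\Delta$, $e_0$ and $\dist((x^0,s_0),\cK)$ be at most $\delta$. As long as $V_k\le\bar V$ and $|w_k|\le\delta$, the iterates stay within $2\delta_0$ of $\cK$, and there are numbers $W_k$ with $e_k^2/C\le W_k\le Ce_k^2$ such that
\begin{equation}\label{eq:main}
\begin{aligned}
W_{k+1}+\Theta_{k+1}\le{}&\omega W_k+\Theta_k+\frac{\Delta^2}{2\alpha}|\nabla h(y_N^k)|^2_{P^{-1}}\\
&+C\big(\Delta^3\norm{x^k}_*^2+\norm{x^k}_*|w_k|+|w_k|^2\big).
\end{aligned}
\end{equation}
Moreover, $\textrm{P}_\Delta(\xi_k,\us_k)$ has a local minimizer $(\bar x^k,\bar s_k)$ with $\norm{x^k-\bar x^k}_*\le Ce_k$. The same holds for the unshifted iteration, with all terms containing $\Theta$ or $\Delta$ deleted from \eqref{eq:main}.
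\end{theorem}

The squared error in \eqref{eq:main} is driven by the first power of $|w_k|$. This is the H\"older exponent $1/2$ familiar from problems with nonunique multipliers \cite{BS00}. The shift compensates for it, since $w_k$ is then a prediction error and not the whole increment of the state.

\begin{proof}
Parts 1 and 2 treat a single step, and Part 3 is the induction. In the first two parts we omit the index $k$ and mark the next iterate by a prime. We write $\hat x:=Sx$ and $a:=x'-\hat x$, so the old linearization point is $x-d$. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in $N$, with
\[
\vartheta:=\dist((x,s),\cK)+e+\Delta+|w|.
\]
For small $\vartheta$, all trajectories and costates below are bounded by \eqref{eq:basic}.

\Part{1} We compare the two subproblems. Put $E_{z,q}(v,\tilde v):=q\cdot g''(z)[v,\tilde v]$, which is a sum over the stages. Since $f$ is affine in $u$, the $uu$ block of $f_\Delta''$ is $O(\Delta)$. The Cauchy--Schwarz inequality then gives, for bounded arguments,
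\begin{equation}\label{eq:E}
|(E_{z,q}-E_{\tilde z,\tilde q})(v,\tilde v)|\le C\big(\norm{z-\tilde z}_*+\norm{q-\tilde q}_{L^2}+\Delta\big)\norm{v}_*\norm{\tilde v}_* .
\end{equation}
For the same reason, a single stage contributes at most $C\sqrt\Delta\norm{v}_*\norm{\tilde v}_*$ to $E_{z,q}(v,\tilde v)$. Define the shifted quantities
\begin{gather*}
\hat p:=(p_1,\dots,p_N,p_N),\qquad\hat\nu:=(\nu_1,\dots,\nu_N,0),\qquad\hat m:=m-\textstyle\sum_i\eta_{i0},\\
b:=(d_1^y,\dots,d_N^y,d_N^y,\ d_1^u,\dots,d_{N-1}^u,0).
\end{gather*}

\Step{1.1} Row $0$ of $g(\hat x)+M\xi'$ is $w$ and row $N$ is zero. The other rows are Taylor remainders of the old linearization. Hence
\begin{equation}\label{eq:defect}
|w|\le r'\le|w|+Ce^2,\qquad -q\cdot g'(\hat x)a=q_0\cdot w+\tfrac12E_{\hat x,q}(b)+o(1)e^2
\end{equation}
for every bounded $q$. Here we used $g'(\hat x)a=-g(\hat x)-M\xi'$.

\Step{1.2} In the old inequality \eqref{eq:vi} take the admissible direction
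\[
v:=(0,a_0^y,\dots,a_{N-1}^y,\ 0,a_0^u,\dots,a_{N-2}^u).
\]
Then $\cR(d,v)=\cR(b,a)$ and $\nu\cdot v^y=\hat\nu\cdot a^y$. The last row of $g'(\hat x)a$ vanishes, so $p\cdot g'(x)v=\hat p\cdot g'(\hat x)a$. By \eqref{eq:E},
\[
p\cdot g'(x-d)v=\hat p\cdot g'(\hat x)a-E_{\hat x,\hat p}(b,a)+o(1)ee'.
\]
The vanishing row says that $a_N^y-a_{N-1}^y=\Delta f_\Delta'(a_{N-1}^y,a_{N-1}^u)$, which is $O(\sqrt\Delta\,e')$. With $\pi,f,B$ and their derivatives evaluated at $y_N$ and $\pi(y_N)$, we obtain
\begin{align*}
\ip{\hat x,a}-\ip{x,v}&=\Delta\big(y_N^TQa_{N-1}^y+\pi^TRa_{N-1}^u+f_\Delta^TPa_N^y\big)+y_N^TP(a_N^y-a_{N-1}^y)\\
&=\Delta\nabla h(y_N)\cdot a_N^y+\Delta(R\pi+B^TPy_N)\cdot a_{N-1}^u+O(\Delta^{3/2}|y_N|e').
\end{align*}
The middle term is nonnegative by the definition of $\pi$. Therefore
\begin{equation}\label{eq:old}
\begin{aligned}
&\ip{\hat x,a}+\rho\cR(b,a)+\hat p\cdot g'(\hat x)a-E_{\hat x,\hat p}(b,a)+\hat\nu\cdot a^y\\
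&\qquad\ge\Delta\nabla h(y_N)\cdot a_N^y-C\Delta^{3/2}\norm{x}_*e'-o(1)ee'.
\end{aligned}
\end{equation}

\Step{1.3} We claim that
\begin{equation}\label{eq:mass}
(\nu'-\hat\nu)\cdot a^y\ge\Theta'-\Theta .
\end{equation}
For $j<N$ we have $c_i(\hat y_j)+\sigma t_j\le s-\sigma\Delta$, with equality if $\eta_{i,j+1}>0$. By (A2) the inequality also holds for $j=N$ when $\vartheta$ is small. Put $\zeta:=s'-s+\sigma\Delta$. Convexity of the $c_i$ and complementarity give
\[
\hat\nu\cdot a^y\le\hat m\zeta,\qquad\nu'\cdot a^y\ge m'\zeta .
\]
The bound $s'\ge(s-\sigma\Delta)_+$ means $\zeta\ge(\sigma\Delta-s)_+\ge0$. Hence the left side of \eqref{eq:mass} is at least
\[
(m'-m)\zeta\ge(\mu-m)(\sigma\Delta-s)_+-(\mu-m')\zeta .
\]
If $m'<\mu$, then $s'=(s-\sigma\Delta)_+\le s$ by \eqref{eq:comp}, so $\zeta=(\sigma\Delta-s)_+\le(\sigma\Delta-s')_+$. If $m'=\mu$, the last term vanishes. In both cases \eqref{eq:mass} follows from \eqref{eq:theta}.

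\Step{1.4} The new inequality \eqref{eq:vi} with direction $-a$ reads
\[
\ip{\hat x+a,a}+\rho\cR(a)+p'\cdot g'(\hat x)a+\nu'\cdot a^y\le0 .
\]
Subtract \eqref{eq:old}, and use \eqref{eq:basic}, \eqref{eq:defect}, \eqref{eq:mass} and $|a_N^y|_P\le\norm{a}$. With
\[
D:=\norm{a}^2+\rho\cR(a-b,a)+E_{\hat x,\hat p}(b,a)-\tfrac12E_{\hat x,p'-\hat p}(b),
\]
the result is
\begin{equation}\label{eq:mono}
\begin{aligned}
D+\Theta'-\Theta\le{}&\Delta|\nabla h(y_N)|_{P^{-1}}\norm{a}+C(\norm{x}_*+e')|w|\\
&+C\Delta^{3/2}\norm{x}_*e'+o(1)(e^2+e'^2).
\end{aligned}
\end{equation}
For the unshifted iteration take $\hat x=x$, $v=a$, $b=d$, $\hat p=p$ and $\hat\nu=\nu$. No terminal term arises, and \eqref{eq:mass} is replaced by $(\nu'-\nu)\cdot a^y\ge(m'-m)(s'-s)\ge0$, which follows from \eqref{eq:comp}. The rest of the proof covers both iterations.

\Part{2} We bound $D$ from below.

\Step{2.1} Since $a$ is bounded, every term of \eqref{eq:mono} other than $\norm{a}^2+\rho\cR(a)$ is $o(1)$. Thus $e'=o(1)$ by \eqref{eq:basic} and \eqref{eq:defect}. The optimal slack is the smallest feasible one, so $s'-s=o(1)$.

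Apply Lemma \ref{le:limit} to the old and the new iterates along any sequence with $\vartheta\to0$. Translations are continuous in $L^2$, so both have the same limit. It follows that there is a point $(\bar x,\bar s)\in\cK$ with two costates $\bar p,\bar p'$ such that $x,\hat x,x'$ are within $o(1)$ of $\bar x$, while in $L^2$ the costates $p,\hat p$ are within $o(1)$ of $\bar p$ and $p'$ is within $o(1)$ of $\bar p'$. Let $\cH$, $\cE:=\cE_{\bar p}$ and $\cE':=\cE_{\bar p'}$ be the forms at this point.

\Step{2.2} The directions $d,b,a$ satisfy discrete linearized dynamics with zero initial value, up to defects of size at most $r$, $Cr+o(1)e$ and $r'$, respectively. For $b$ this uses $|d_1^y|\le Cr+C\sqrt\Delta\,e$. The coefficients are within $o(1)$ in $L^2$ of those at $\bar x$. By Gronwall's inequality, the state parts differ uniformly from the continuous linearized responses to $d^u,b^u,a^u$ by at most $Cr+o(1)e$ in the first two cases and $Cr'+o(1)e'$ in the third.

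Call a term \emph{negligible} if, for each $\varepsilon>0$ and all sufficiently small $\vartheta$, its absolute value is at most
\[
\varepsilon\big(\cR(d)+\cR(a)\big)+C_\varepsilon(r^2+r'^2).
\]
By \eqref{eq:basic}, the terms $o(1)(e^2+e'^2)$ and $(r+r')(e+e')$ are negligible. In view of \eqref{eq:E}, we may thus replace the discrete forms on $d,b,a$ by the continuous forms on their control parts, with negligible error. In particular, omitting the superscript $u$, we may replace $D$ by
\[
\bar D:=\cH(a)+\rho\cR(a-b,a)+\cE(b,a)-\tfrac12(\cE'-\cE)(b).
\]

\Step{2.3} Put $\cG=\cG':=(\kappa'+\kappa/2)\cH$ in case (A3a). In case (A3b) put $\cG:=\frac12(\rho\cR-\cE)$ and $\cG':=\frac12(\rho\cR-\cE')$. These forms are uniformly equivalent to $\cR$. We claim that
\begin{equation}\label{eq:alg}
\bar D\ge\cG'(a)-\cG(b)+\alpha\cH(a).
\end{equation}
In case (a) this follows from $|\cE(b,a)|\le\frac\kappa2(\cH(a)+\cH(b))$. In case (b), with $z:=b-a$, direct expansion gives
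\begin{align*}
2\big(\bar D-\cG'(a)+\cG(b)\big)&=2(\cH+\cE)(a)+\rho\cR(z)-\cE'(z)-2(\cE'-\cE)(a,z)\\
&\ge4\alpha\cH(a)+(\rho-L)\cR(z)-4L\sqrt{\cH(a)\cR(z)} .
\end{align*}
This is at least $2\alpha\cH(a)$, because $\rho-L\ge2L^2/\alpha$.

\Step{2.4} Let $G$ be the discrete counterpart of $\cG(d)$, that is, $(\kappa'+\kappa/2)\norm{d}^2$ or $\frac12(\rho\cR(d)-E_{x,p}(d))$. Define $G'$ from the next iterate in the same way. We have
\[
\norm{b}^2\le\norm{d}^2+C\Delta e^2,\qquad\cR(b)\le\cR(d),\qquad|E_{\hat x,\hat p}(b)-E_{x,p}(d)|\le C\sqrt\Delta\,e^2 .
\]
Hence $\cG(b)\le G$ and $\cG'(a)=G'$, up to negligible terms. Insert \eqref{eq:alg} into \eqref{eq:mono}, apply Young's inequality and recall that $|w|\le r'$. This gives
\begin{equation}\label{eq:pre}
G'+\tfrac\alpha2\cR(a)+\Theta'\le G+\Theta+F+\varepsilon\big(\cR(d)+\cR(a)\big)+C_\varepsilon(r^2+r'^2),
\end{equation}
where $F:=\frac{\Delta^2}{2\alpha}|\nabla h(y_N)|^2_{P^{-1}}+C_\varepsilon\Delta^3\norm{x}_*^2+C\norm{x}_*|w|$.

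By Step 2.2 there is $C_0$ such that $\hat G:=G+C_0r^2$ lies between $e^2/C$ and $Ce^2$, and likewise for $\hat G'$. Choose $\beta>0$ with $\frac\alpha2\cR(a)\ge3\beta\hat G'-Cr'^2$. Then fix $\varepsilon$ so that $\varepsilon\cR(d)\le\beta\hat G$ and $\varepsilon\cR(a)\le\beta\hat G'$. Now \eqref{eq:pre} yields
\[
(1+2\beta)\hat G'+\Theta'\le(1+\beta)\hat G+\Theta+F+C_1(r^2+r'^2).
\]
Set $\omega_0:=(1+\beta)/(1+2\beta)$ and $W:=(1+2\beta)\hat G+C_1r^2/\omega_0$. The number $W$ depends only on the current iterate, and
\[
W'+\Theta'\le\omega_0W+\Theta+F+Cr'^2 .
\]
Finally $r'^2\le2|w|^2+Ce^4$ by \eqref{eq:defect}. Thus \eqref{eq:main} holds with $\omega:=(1+\omega_0)/2$ whenever $\vartheta\le\vartheta_0$, for some $\vartheta_0>0$.

\Part{3} By Step 2.1 we may decrease $\vartheta_0$ so that $\vartheta\le\vartheta_0$ places the next iterate within $2\delta_0$ of $\cK$. Since $0\le\Theta_k\le\mu\sigma\Delta$, estimate \eqref{eq:main} implies $W_{k+1}\le\omega W_k+C(\Delta+|w_k|)$. If it has held up to step $k$, then $e_{k+1}^2\le C\delta$. If also $V_{k+1}\le\bar V$, then \eqref{eq:trap} shows, for small $\delta$, that iterate $k+1$ is within $\vartheta_0/4$ of $\cK$. Hence $\vartheta\le\vartheta_0$ again, and the induction continues.

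It remains to find $\bar x^k$. From iterate $k$, run the unshifted iteration with $\xi_k$ and $\us_k$ frozen. While $\vartheta\le\vartheta_0$, its $j$th residual is at most $C\omega^{j/2}e_k$. The total displacement of $(x,s)$ is therefore at most $Ce_k$, so $\vartheta\le\vartheta_0$ persists for small $\delta$. The iterates converge, and their multipliers are bounded, so the limit is a KKT point of $\textrm{P}_\Delta(\xi_k,\us_k)$. Both alternatives in (A3) make $\cH+\cE$ coercive. By the comparison in Step 2.2, the form $\norm{v}^2+E_{\bar x^k,p}(v)$ is positive definite on $\ker g'(\bar x^k)$, where $p$ is the limiting costate. Since $\Omega(\us_k)$ is convex, the limit is a local minimizer.
\eoproof
\end{proof}

\section{Closed-loop stability and constraint satisfaction}\label{se:loop}

Now let $\xi_k$ be the state at time $k\Delta$ of the plant $\dot y=f(y,u)+\varpi(t)$, where the disturbance satisfies $|\varpi(t)|\le\bar w$. We say that the integrator has order $q\in\{1,2\}$ if its local error is $O(\Delta^{q+1}(|y|+|u|))$ on bounded sets. Every integrator of Section \ref{se:method} has order $1$, and the midpoint rule has order $2$. We write $\ell_k:=\ell(\xi_k,u_0^k)$ and add one assumption.

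\begin{itemize}
\item[]{\bf (A4)} $h\le0$ in a neighborhood of $\{y(T):(x,s)\in\cK\}$, and every $(x,s)\in\cK$ with $y(0)=0$ has $x=0$.
\end{itemize}
The first condition is the usual decrease condition for the terminal cost. The second excludes spurious stationary trajectories starting at the origin.

\begin{theorem}[Stability]\label{th:stable}
Assume {\bf(A1)}--{\bf(A4)} and fix $\bar V_0<\bar V$. There are $\delta,\lambda,C>0$, independent of $N$, such that the following holds for the shifted method. If $V_0\le\bar V_0$ and $\Delta$, $e_0$, $\bar w$ and $\dist((x^0,s_0),\cK)$ are at most $\delta$, then for all $k$ we have $V_k\le\bar V$ and
\begin{equation}\label{eq:iss}
|\xi_k|^2+e_k^2+s_k\le C\exp(-\lambda k\Delta)\big(|\xi_0|^2+e_0^2\big)+C\bar w .
\end{equation}
If $\bar w=0$, then in addition
\begin{equation}\label{eq:sums}
\Delta\sum_{k\ge0}\ell_k\le V_0+C(\Delta+e_0^2),\qquad\sum_{k\ge0}\big(e_k^2+\norm{x^k-\bar x^k}_*^2\big)\le C(\Delta+e_0^2).
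\end{equation}
\end{theorem}

In particular, $e_0=O(\sqrt\Delta)$ and $\bar w=0$ give $\big(\Delta\sum_k\norm{x^k-\bar x^k}_*^2\big)^{1/2}=O(\Delta)$.

\begin{proof}
We argue by induction. Suppose that $V_j\le\bar V$ for $j\le k$ and that Theorem \ref{th:contract} has applied at the earlier steps. By Part 3 of its proof and \eqref{eq:trap}, both $e_k$ and the distance to $\cK$ are as small as we wish when $\delta$ is small.

\Step{1} We show that
\begin{equation}\label{eq:size}
\norm{x^k}_*\le C(\norm{x^k}+e_k),\qquad\norm{x^k}_*\le C(|\xi_k|+e_k).
\end{equation}
The trajectory $x^k$ satisfies the nonlinear recursion up to a total defect $Ce_k^2$. Gronwall's inequality, applied backwards from $y_N^k$, gives the first bound.

The second bound is trivial unless $\xi_k$ is small. In that case $X:=\norm{x^k}_*+e_k$ is small, by (A4) and the compactness of $\cK$, so $\nu^k=0$. Take $v=-x^k$ in \eqref{eq:vi}. Since $g(0)=0$, we have $|g'(\hat x^k)x^k|_1\le|\xi_k|+CX^2$. With \eqref{eq:basic} and the first bound we get $X^2\le CX(e_k+|\xi_k|+X^2)$, which proves the second.

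\Step{2} The prediction error consists of the integration error, the disturbance and the linearization error of a single stage. Hence
\begin{equation}\label{eq:w}
|w_k|\le C\big(\Delta^{q+1}\sqrt{\ell_k}+\Delta\bar w+\sqrt\Delta\,e_k^2\big).
\end{equation}
So Theorem \ref{th:contract} applies at step $k$. With \eqref{eq:size} it gives, for small $\Delta$ and some fixed $\omega_1<\omega_2<1$,
\begin{align}
W_{k+1}+\Theta_{k+1}&\le\omega_1W_k+\Theta_k+\frac{\Delta^2}{2\alpha}|\nabla h(y_N^k)|^2_{P^{-1}}+C(\Delta^{q+1}\ell_k+\Delta\bar w)\label{eq:cl1}\\
&\le\omega_2W_k+\Theta_k+C(\Delta^2\ell_k+\Delta\bar w).\label{eq:cl2}
\end{align}

\Step{3} The solution of subproblem $k+1$ minimizes its Lagrangian subject to $u_j\in U$ and $s\ge\us_{k+1}$. Evaluate this Lagrangian at $(Sx^k,\us_{k+1})$, where every state constraint has margin at least $(\sigma\Delta-s_k)_+$. We obtain
\[
V_{k+1}\le V(Sx^k,\us_{k+1})+r_{k+1}\max_j|p_j^{k+1}|-m_{k+1}(\sigma\Delta-s_k)_+ .
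\]
Moreover,
\[
\tfrac12\norm{Sx^k}^2=\tfrac12\norm{x^k}^2-\Delta\ell_k+\Delta h(y_N^k)+O(\Delta^2|y_N^k|^2).
\]
Using \eqref{eq:basic}, \eqref{eq:defect}, \eqref{eq:size} and \eqref{eq:w}, we find
\begin{equation}\label{eq:value}
\begin{aligned}
V_{k+1}\le{}&V_k-\Delta\ell_k+\Delta h(y_N^k)-\mu\min\{s_k,\sigma\Delta\}-m_{k+1}(\sigma\Delta-s_k)_+\\
&+C_2(W_k+W_{k+1})+C(\Delta^2\ell_k+\Delta\bar w).
\end{aligned}
\end{equation}

\Step{4} Choose $K$ with $K-C_2\ge K\omega_2+C_2+1$, and put
\[
\cL_k:=V_k+(K-C_2)W_k+K\Theta_k .
\]
Add $K$ times \eqref{eq:cl2} to \eqref{eq:value}. Since $h(y_N^k)\le0$ by (A4),
\begin{equation}\label{eq:lyap}
\cL_{k+1}\le\cL_k-(1-C\Delta)\Delta\ell_k-\mu\min\{s_k,\sigma\Delta\}-W_k+C\Delta\bar w .
\end{equation}
By \eqref{eq:basic}, \eqref{eq:size} and the bounds on $\Theta_k$, the number $\cL_k$ is uniformly equivalent to $|\xi_k|^2+e_k^2+s_k$. As $s_k$ is bounded, $\min\{s_k,\sigma\Delta\}\ge\Delta s_k/C$. Therefore
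\[
\cL_{k+1}\le(1-\lambda\Delta)\cL_k+C\Delta\bar w
\]
for some $\lambda>0$. We have $\cL_0\le V_0+C(\Delta+e_0^2)$. For small $\delta$ it follows that $V_{k+1}\le\cL_{k+1}\le\max\{\cL_0,C\bar w/\lambda\}\le\bar V$, which closes the induction.

If $s_0>0$, then $m_0=\mu$, so in all cases $s_0\le C\norm{x^0}_*^2\le C(|\xi_0|^2+e_0^2)$. This proves \eqref{eq:iss}. For $\bar w=0$, summing \eqref{eq:lyap} gives the first bound in \eqref{eq:sums}, and summing \eqref{eq:cl2} then gives the second.
\eoproof
\end{proof}

The next theorem removes the slack. Its first part says that the slack remains zero wherever the continuous problem admits one multiplier of mass at most $\mu_0<\mu$. Its second part gives a condition on the data which is valid for all time.

\begin{theorem}[Hard Constraints]\label{th:hard}
In the setting of Theorem \ref{th:stable}, fix $\mu_0<\mu$. Let $\bar w=0$, $e_0\le\Delta$, $s_0=0$ and $m_0\le\mu_0$. The following statements hold for all sufficiently small $\Delta$, uniformly in such initial data.
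\begin{itemize}
\item[(a)] Let $\Gamma$ be a closed set such that every $(x,0)\in\cK$ with $y(0)\in\Gamma$ has a multiplier of mass at most $\mu_0$. Then $s_k=0$ as long as $\xi_0,\dots,\xi_{k-1}\in\Gamma$.
\item[(b)] Let the integrator have order $2$. Suppose that $|\nabla h(y(T))|^2_{P^{-1}}\le\chi\,\ell(y(0),0)$ on $\cK$, where $\chi\ge0$ and
\[
\mu_0+\frac{\chi\bar V}{2\alpha\sigma}<\mu .
\]
Then $s_k=0$ for all $k$.
\item[(c)] Whenever $s_k=0$, the plant satisfies $c(y(t))\le0$ on all of $[k\Delta,(k+1)\Delta]$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $o(1)$ refers to $\Delta\to0$. By \eqref{eq:sums}, $\sum_je_j^2\le C\Delta$, so by \eqref{eq:trap} all iterates are within $o(1)$ of $\cK$. If $k$ is the first index with $s_k>0$, then $\us_k=0$, and \eqref{eq:comp} gives
\begin{equation}\label{eq:first}
\Theta_k=\mu\sigma\Delta,\qquad\Theta_j=\sigma\Delta m_j\quad(j<k).
\end{equation}

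\Part{1} We prove (b). For fixed $t_*$ and $j\Delta\le t_*$ we have $|\nabla h(y_N^j)|^2_{P^{-1}}\le\chi\ell_j+o(1)$. By \eqref{eq:iss} and \eqref{eq:size}, the later indices contribute at most $C\exp(-\lambda t_*)$ to $\Delta\sum_j|\nabla h(y_N^j)|^2_{P^{-1}}$. Since $t_*$ is arbitrary, \eqref{eq:sums} bounds the whole sum by $\chi\bar V+o(1)$. Summing \eqref{eq:cl1} with $q=2$ gives, for every $k$,
\[
\Theta_k\le\sigma\Delta\Big(\mu_0+\frac{\chi\bar V}{2\alpha\sigma}+o(1)\Big).
\]
For small $\Delta$ this excludes \eqref{eq:first}.

\Part{2} We prove (a). Suppose that it fails along a sequence $\Delta\to0$, with first index $k=k(\Delta)$. We show that the value would decrease faster than the continuous problem permits.

\Step{2.1} By \eqref{eq:cl2} and \eqref{eq:first},
\[
W_j+\Theta_j\ge\mu\sigma\Delta-C(k-j)\Delta^2\qquad(j\le k).
\]
Taking $j=0$ shows that $k\Delta$ is bounded away from zero. Fix a small $\tau>0$, and put $n:=\lfloor\tau/\Delta\rfloor$ and $l:=k-1-n\ge0$. The constants below do not depend on $\tau$. Since $\sum_jW_j\le C\Delta$,
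\[
\sigma\Delta\sum_{j=l+1}^{k-1}m_j\ge\mu\sigma\tau-C\tau^2-o(1),\qquad\sum_{j=l+1}^{k-1}e_j\le C\sqrt\tau .
\]
Along a subsequence, $(x^l,0)$ converges to some $(\bar x,0)\in\cK$ with $\bar y(0)\in\Gamma$. For $l\le j<k$, the terminal states $y_N^j$ are within $C\sqrt\tau+o(1)$ of $\bar y(T)$. Summing \eqref{eq:value} gives
\begin{equation}\label{eq:upper}
J:=V_{k-1}+\Delta\sum_{j=l}^{k-2}\ell_j\le\tfrac12\norm{\bar x}^2+\tau h(\bar y(T))-\mu\sigma\tau+C\tau^{3/2}+o(1).
\end{equation}

\Step{2.2} Let $\eta$ be a multiplier of $(\bar x,0)$ of mass at most $\mu_0$, with associated $\nu$ and $p$. Write $x(u)=(y(u),u)$ for the exact trajectory starting at $\bar y(0)$, and set
\[
\Lambda(u):=\tfrac12\norm{x(u)}^2+\int_{[0,T]}(y(u)-\bar y)\cdot d\nu .
\]
By \eqref{eq:pmp}, $\bar u$ satisfies the first-order condition for minimizing $\Lambda$ over $U$-valued controls. The Hessian there is $\cH+\cE_p$, which is uniformly coercive. Because $f$ is $C^3$ and affine in $u$, the Hessian of $\Lambda$ is locally Lipschitz with respect to the $L^2$ norm. Hence $\Lambda(u)\ge\frac12\norm{\bar x}^2$ for $U$-valued controls in an $L^2$ ball around $\bar u$, whose radius is uniform on $\cK$.

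\Step{2.3} Let $\tilde u$ consist of the applied controls $u_0^l,\dots,u_0^{k-2}$ followed by the plan $u^{k-1}$. Let $\tilde y$ be its exact trajectory on $[0,T+n\Delta]$ starting at $\bar y(0)$. Up to $o(1)$, it follows the closed loop and then the planned states. Its cost, with the terminal term taken at $T+n\Delta$, is therefore $J+o(1)$. All slacks before step $k$ vanish, so
\[
c(\tilde y(t))+\sigma t\le\sigma\tau+o(1)\quad\text{on }[0,T].
\]
Convexity of the $c_i$ and complementarity give $\int(\tilde y-\bar y)\cdot d\nu\le\mu_0\sigma\tau+o(1)$.

On $[n\Delta,T]$, the control $\tilde u$ differs from $u^l$ by a sum of translates of the steps $d^{l+1},\dots,d^{k-1}$. On $[0,n\Delta]$ both controls are bounded. Thus $\norm{\tilde u-\bar u}_{L^2(0,T)}\le C\sqrt\tau+o(1)$, and Step 2.2 applies for small $\tau$. Extending the horizon from $T$ to $T+n\Delta$ adds to the cost
\[
\int_T^{T+n\Delta}\big(\ell(\tilde y,\tilde u)+\tilde y^TPf(\tilde y,\tilde u)\big)dt\ge\int_T^{T+n\Delta}h(\tilde y)\,dt .
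\]
On this interval $\tilde y$ is within $C\sqrt\tau+o(1)$ of $\bar y(T)$. Altogether,
\[
J\ge\tfrac12\norm{\bar x}^2+\tau h(\bar y(T))-\mu_0\sigma\tau-C\tau^{3/2}-o(1).
\]
With \eqref{eq:upper} this gives $(\mu-\mu_0)\sigma\le C\sqrt\tau$, which is false for small $\tau$.

\Part{3} We prove (c). If $s_k=0$, then $c(\xi_k)\le0$ and $c(y_1^k)\le-\sigma\Delta$. By \eqref{eq:w}, $|w_k|=O(\Delta^{3/2})$, so $c(\xi_{k+1})\le-\sigma\Delta/2$ for small $\Delta$. For $\theta\in[0,1]$, the state at time $(k+\theta)\Delta$ is within $C\theta\Delta^2$ of $(1-\theta)\xi_k+\theta\xi_{k+1}$. By convexity, $c$ is at most $-\theta\sigma\Delta/2+C\theta\Delta^2\le0$ there.
\eoproof
\end{proof}

\section{Example: weakly nonlinear plants with arbitrary convex constraints}\label{se:example}

The following class shows that the assumptions can be met without any restriction on the order or the geometry of the constraints. Let
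\[
f(y,u)=Ay+B_0u+\gamma\psi(y,u),
\]
where $(A,B_0)$ is stabilizable and $\psi$ is $C^3$, affine in $u$, and zero unless $y$ lies in a compact set not containing the origin. Suppose that $0\in\operatorname{int}U$ and $c(0)<0$. Let $P$ be the positive definite solution of the algebraic Riccati equation for $(A,B_0,Q,R)$.

\begin{proposition}
Fix $\bar V,\mu>0$ and $0<\sigma_0<-c(0)$, and put $\sigma:=\sigma_0/T$ and $\rho:=0$. For every sufficiently large $T$ there is $\gamma_0>0$ such that, for $|\gamma|\le\gamma_0$, Assumptions {\bf(A1)}--{\bf(A4)} hold with $\cK=\cS$, and one may take $\chi=0$ in Theorem \ref{th:hard}(b).
\end{proposition}

\begin{proof}
Put $Y_a:=\{y:y^TPy\le a\}$. Choose $a>0$ so that on $Y_{2a}$ we have $\psi=0$, $c<-\sigma_0$ and $-R^{-1}B_0^TPy\in U$. Then $h=0$ on $Y_{2a}$.

For $\gamma=0$, a stationary trajectory is the unique solution of the convex problem $\textrm{P}(y(0),s)$. If $T$ is large, the bound $V\le\bar V$ forces it to meet $Y_a$. From there the unconstrained linear-quadratic regulator is feasible and optimal, so $y(T)\in Y_a$. Likewise $y(0)=0$ implies $x=0$.

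For $|\gamma|\le1$, the bound $V\le\bar V$ controls $y(T)$ and $s$, and hence the whole trajectory. The argument of Lemma \ref{le:limit} shows that $\cS$ is compact. It also shows that limits of its points as $\gamma\to0$ are stationary for $\gamma=0$. For small $\gamma$, all terminal states therefore lie in the interior of $Y_{2a}$. A trajectory in $\cS$ with $y(0)=0$ stays in that interior, so it is stationary for $\gamma=0$ and vanishes. This gives (A1), (A2), (A4) and $\chi=0$. Finally, costates are uniformly bounded and $f''=O(\gamma)$, so (A3a) holds with $\kappa=\kappa'=1/4$.
\eoproof
\end{proof}

The hovercraft of \cite{TSD11} is control-affine with convex input and position bounds, so it belongs to the setting of Theorem \ref{th:contract}. We have not verified (A1)--(A3) for its data. Theorems \ref{th:stable} and \ref{th:hard} do not cover parking it at the origin. Indeed, $h\le0$ near the origin implies that the linearization is stabilizable, and the linearized lateral motion of the hovercraft is an uncontrolled double integrator.

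\end{document}
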